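# AVERAGED STOCHASTIC APPROXIMATION AT A JUMP, WITH DISCRETE RESPONSES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let the Robbins–Monro process, with steps proportional to $n^{-\gamma}$, $0<\gamma\le1$, be used to locate the point $\theta$ at which a regression function jumps across the value $\alpha$. We assume that the responses take finitely many values, whose differences from $\alpha$ are commensurable, and that their probabilities tend to positive limits on each side of $\theta$ at a sufficient Hölder rate. If the two limiting distributions are mirror images about $\alpha$, we show that a smoothly weighted average of the first $n$ levels tends to $\theta$ almost surely *faster than every power of $n$*. Without symmetry the exponent of convergence is, borderline cases excepted, $\gamma+k$, where $k$ is an integer or infinity. We give the rule which determines $k$, and show that every $k\ge0$ occurs for binary responses.

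**2. Introduction.** An experiment at level $x$ yields a response $Y(x)$ with expected value $M(x)$. Robbins and Monro (*Ann. Math. Statist.*, 1951) start from a constant $x_1$ and put

$$x_{n+1}-x_n=a_n(\alpha-y_n),\tag{1}$$

where $y_n$ is the response at $x_n$. Their first theorem proves consistency when $M$ has a jump, a hypothesis which we write as

$$M(x)\le\alpha-\delta\quad(x<\theta),\qquad M(x)\ge\alpha+\delta\quad(x\ge\theta),\qquad\delta>0.\tag{2}$$

Their application is to responses with only two values. We ask what happens when these two features occur together, as they do when one seeks a quantile of a discrete distribution.

Let $a_n=an^{-\gamma}$, $a>0$, $0<\gamma\le1$. The error of $x_n$ itself cannot remain of smaller order than the step. We therefore consider

$$\bar x_n=\sum_i\psi(i/n)\,x_i\Big/\sum_i\psi(i/n),\tag{3}$$

where $\psi\ge0$ is infinitely differentiable, not identically zero, and vanishes outside an interval $[b,1]$, $b>0$. Since the responses stay random however close we come to $\theta$, one might expect averaging to gain at most a factor $n^{-1/2}$. We shall find that it can gain every power of $n$.

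Roughly, the reason is this. Measured in steps, $x_n-\theta$ moves on a translate of a lattice, and the translate drifts slowly because the steps decrease. At a symmetric jump it is drawn to the position in which $\theta$ is a lattice point. Observed only at its visits to that point, the process behaves like another process of the same kind, with steps smaller by a factor of order $1/n$. This repeats indefinitely.

The best bounds known to us for (1) at a jump are of the order of the step. Lim (*Math. Oper. Res.*, 2011) obtained the rate $1/n$. Yu, Banerjee and Ritov (arXiv:2508.17591) obtain $O(n^{-\gamma})$ for the equally weighted average of Ruppert and of Polyak and Juditsky, and turn to bisection for a superpolynomial rate. Procedures designed for a jump can even converge exponentially (Burnashev and Zigangirov, *Problems Inform. Transmission*, 1974). Our subject is what (1) achieves unaltered.

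The closest earlier work is that of Bettin, Molteni and Sanna (arXiv:1805.00075) on greedy signed harmonic sums, which are the noiseless case of (1). For all but countably many $\theta$ they find approximation to every polynomial order along subsequences, because the signs fall into Thue–Morse blocks. We take from them the idea of blocks with vanishing moments. Noise destroys the Thue–Morse pattern, and we replace it by a hierarchy of random walks. The summation by parts which converts cancellation into accuracy of a smooth average is standard in sigma-delta quantization (Daubechies and DeVore, *Ann. of Math.*, 2003), where a scheme of each order is constructed deliberately.

We now state the hypotheses, which together with (2) are in force throughout. There are a number $d>0$ and a finite set $\mathcal A$ of integers such that

$$(\alpha-Y(x))/d\in\mathcal A\qquad\text{for all }x.\tag{4}$$

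Let $\nu_x$ be the distribution of this variable. Put $\sigma(u)=+$ for $u<0$ and $\sigma(u)=-$ for $u\ge0$. There are distributions $\nu^+,\nu^-$, each positive on all of $\mathcal A$, such that

$$|\nu_x(e)-\nu^{\sigma(x-\theta)}(e)|\le C|x-\theta|^\lambda\quad(e\in\mathcal A),\qquad\lambda\gamma>\tfrac12.\tag{5}$$

We call the jump *symmetric* if $\nu^-(e)=\nu^+(-e)$ for all $e$. In the proofs we take $\theta=0$ and write (1) as

$$x_{n+1}=x_n+\varepsilon_ng(n),\qquad\varepsilon_n\in\mathcal A,\qquad g(n)=cn^{-\gamma},\quad c=ad.\tag{6}$$

Constants $C$ may change from line to line and may depend on the order $k$ introduced below.

**3. A hierarchy of random walks.** A *word* is a finite sequence $w=(e_0,\dots,e_{L-1})$ of letters from $\mathcal A$. It is *$k$-balanced* if there is a polynomial identity

$$\sum_{i<L}e_i\zeta^i=(1-\zeta)^k\sum_{i<L}q_i\zeta^i,\tag{7}$$

and its *charge* is then $m_k(w)=\sum q_i$. The $q_i$ are the $k$-fold partial sums of the letters, so they are integers and $\sum|q_i|\le CL^{k+1}$. Joining $k$-balanced words joins their sequences $q_i$ and adds their charges.

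A $k$-balanced word is $(k+1)$-balanced exactly when $m_k=0$. Hence a word which is not $k$-balanced is $l$-balanced with $m_l\ne0$ for just one $l<k$. We call this $m_l$ its *leading charge*. It is unchanged if a $k$-balanced word is prefixed. A *$k$-block* is a nonempty $k$-balanced word with no shorter nonempty $k$-balanced initial segment.

Let $\Delta f(n)=f(n)-f(n+1)$ and $g_k=\Delta^kg$. Each $g_k$ is positive and decreasing, and

$$g_k(n)\sim\text{const}\cdot n^{-\gamma-k},\qquad g_{k+1}(n)/g_k(n)=(\gamma+k)/n+O(n^{-2}).\tag{8}$$

By (7), a $k$-balanced word begun at time $n$ displaces the level by

$$D(w,n)=\sum e_ig(n+i)=\sum q_ig_k(n+i)=m_k(w)g_k(n)+O(L^{k+2}g_{k+1}(n)).\tag{9}$$

For $\sigma=\pm$ define *rule $(k,\sigma)$* as follows. Draw a first letter from $\nu^\sigma$. Stop as soon as the word is $k$-balanced. Until then, draw the next letter from $\nu^+$ if the leading charge of the word so far is negative, and from $\nu^-$ if it is positive. Every $k$-block has positive probability under both rules. Denote expectations by $E_k^\sigma$, and when $L$ has all its moments finite put

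$$v_k^\sigma=E_k^\sigma m_k\big/E_k^\sigma L.\tag{10}$$

We say that *order $k$ is stable* if $L$ has all moments finite under both rules and $v_k^-<0<v_k^+$. This depends only on $\nu^+,\nu^-$. Order $0$ is stable by (2) and (5).

Suppose that order $k$ is stable. Write $m=m_k$, and let $h=h_k\ge1$ be the greatest common divisor of the charges of all $k$-blocks. The *walk of order $k$* is the Markov chain on $h\mathbb Z$ given by

$$Z_{j+1}=Z_j+m(w_j),\tag{11}$$

where $w_j$ is drawn by rule $(k,\sigma(Z_j))$ if $Z_j\ne0$. The sign used at $0$ will be specified when it matters. (This is an oscillating random walk in the sense of Kemperman, *Stochastic Process. Appl.*, 1974.) Charges of both signs occur, so they generate $h\mathbb Z$ as a semigroup and the walk is irreducible. By the remark on prefixes, *rule $(k+1,\sigma)$ consists in running this walk from $0$, with sign $\sigma$ there, until it returns to $0$.*

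Let $T_z$ be the number of letters used in reaching $0$ from $z\ne0$. We bound its moments by the method of Aspandiiarov, Iasnogorodski and Menshikov (*Ann. Probab.*, 1996). Since

$$|z+m|-|z|\le m\operatorname{sgn}z+2|m|\,1_{\{|m|>|z|\}},$$

the mean increment of $|Z_j|$ is bounded above, and is at most $-2\kappa<0$ outside some interval $[-K,K]$. Let $\phi(z)$ be the expected number of visits to this interval before reaching $0$. It is bounded, because from each lattice point of the interval $0$ is reached within a fixed number of steps with probability bounded below. Away from $0$, the mean increment of $\phi$ is $-1$ in the interval and $0$ outside it. Thus, for large $C$, the function $V(z)=|z|+C\phi(z)$ has mean increment at most $-2\kappa$ at every $z\ne0$.

Let $t_j$ be the number of letters in the first $j$ blocks. Choose $\kappa'>0$ with $\kappa'E_k^\pm L\le\kappa$, and put $X_j=A+V(Z_j)+\kappa't_j$. Until $0$ is reached, the increments $I$ of $X_j$ have conditional mean at most $-\kappa$ and bounded conditional moments. For an integer $p\ge2$,

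$$(X+I)^p\le X^p+pX^{p-1}I+C_p(X^{p-2}I^2+|I|^p).$$

Hence for large $A$ the stopped sequence $X_j^p$ is a supermartingale, and Fatou's lemma gives

$$ET_z^p\le C_p|z|^p.\tag{12}$$

Conditioning on the first $k$-block, we see that $L$ has all moments under the rules of order $k+1$.

These estimates are locally uniform in $(\nu^+,\nu^-)$. Indeed, suppose that each moment of $L$ at order $k$ is bounded near a given pair. The probability of each block is a continuous function of the pair, so $v_k^\pm$ are continuous by uniform integrability. If order $k$ is stable at the given pair, it is then stable nearby, and all the constants above can be kept fixed in a neighborhood. The moments at order $k+1$ are therefore locally bounded. By induction we have

LEMMA 1. *If order $k$ is stable, then* (12) *holds and $L$ has all moments under the rules $(k+1,\pm)$. The pairs $(\nu^+,\nu^-)$ for which orders $0,\dots,k$ are stable form an open set. On it these moments are locally bounded and $v_{k+1}^\pm$ are continuous.*

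We next compare $v_{k+1}^+$ and $v_{k+1}^-$. To letter $i$ of a $k$-block $w$ begun at the point $u$ attach the *running value* $u+q_0+\dots+q_i$, and let $R(u,w)$ be the sum of these $L$ values. Along an excursion of the walk from $0$ to $0$, the running values are the $(k+1)$-fold partial sums of the letters. Their total is thus the charge $m_{k+1}$ of the excursion.

Run the walk forever with a fixed sign $\sigma$ at $0$. By Lemma 1 and the strong law applied to the excursions, the running values have the limiting average $v_{k+1}^\sigma$, whatever the starting point.

Now the walk with sign $-$ at $0$ uses rule $(k,-)$ exactly when $Z_j\ge0$. The walk with sign $+$ at $0$ uses it exactly when $Z_j\ge h$. The second walk is therefore the first translated by $h$, and its running values are larger by $h$. Hence

$$v_{k+1}^+-v_{k+1}^-=h_k.\tag{13}$$

If the jump is symmetric, negating all letters exchanges the two rules, so that $v_{k+1}^-=-v_{k+1}^+$. Then (13) gives $v_{k+1}^\pm=\pm h_k/2$, and order $k+1$ is stable. This proves

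LEMMA 2. *If order $k$ is stable, then* (13) *holds. If the jump is symmetric, every order is stable.*

One more property of the walk is needed. Let $\varepsilon_0',\varepsilon_1',\dots$ be its letters, from any starting point and with sign $-$ at $0$. Fix $n$, and let $\mathcal E$ be the event that $\sum\varepsilon_i'g(n+i)$ converges to a prescribed number.

Choose two $(k+1)$-blocks $w,w'$ with different first letters. Group the excursions from $0$ into consecutive pairs. Infinitely many pairs are $(w,w')$ or $(w',w)$. Condition on everything except the arrangement within these pairs. The arrangements are then independent tosses of a fair coin, and the times at which the pairs begin are fixed.

Reversing a toss at time $t$ changes all later partial sums by $\pm[D(ww',t)-D(w'w,t)]$. This is nonzero for large $t$, by (9) applied to the letterwise difference of the two words and its leading charge. So for large $i$ the image $\mathcal E_i$ of $\mathcal E$ under reversal of toss $i$ is disjoint from $\mathcal E$. On the other hand, approximation by events depending on finitely many tosses shows that the conditional probability of $\mathcal E\setminus\mathcal E_i$ tends to $0$. Hence $\mathcal E$ has probability $0$, and we have

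LEMMA 3. *If order $k$ is stable, the series $\sum\varepsilon_i'g(n+i)$ converges to any prescribed number with probability $0$.*

**4. Convergence theorems.** We begin with a rough bound. Let $\delta'=\delta/d$, let $B=\max_{\mathcal A}|e|$, and let $\tilde\varepsilon_i$ be $\varepsilon_i$ minus its conditional mean. By Hoeffding's lemma, for each $N$ the expressions

$$\exp\Big\{\frac{\delta'}{B^2g(N)}\sum_{i=N}^{n-1}g(i)\big(\pm\tilde\varepsilon_i-\tfrac12\delta'\big)\Big\}$$

are supermartingales in $n$. Apply the maximal inequality, the Borel–Cantelli lemma and (2). Almost surely, for all large $N$ and all $n$ such that $\sigma(x_i)$ is constant on $N\le i\le n$,

$$|x_n|\le|x_N|+Cg(N)\log N-\tfrac12\delta'\sum_{i=N}^{n-1}g(i).\tag{14}$$

Since $\sum g(i)=\infty$, the sign changes infinitely often. Given $n$, let $N\le n$ be the time of the last change, so that $|x_N|\le Bg(N-1)$. For large $n$, (14) forces $n\le2N$, and therefore

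$$x_n=O(n^{-\gamma}\log n)\quad\text{almost surely}.\tag{15}$$

Call the case $\nu_x=\nu^{\sigma(x)}$ the *step model*. We use the following case of the theorem of Kabanov, Liptser and Shiryaev (see Shiryaev, *Probability*, Ch. VII, §6). Let two laws $P,P'$ for a sequence of letters from a finite alphabet have conditional probabilities $p_n(e),p_n'(e)$ given the past, the latter bounded below by a positive constant. If $\sum_{n,e}(p_n(e)-p_n'(e))^2<\infty$ almost surely under $P$, then $P$ is absolutely continuous with respect to $P'$. By (5) and (15) this applies with $P'$ the law in the step model. We conclude

LEMMA 4. *Any property of $\{x_n\}$ which holds almost surely in the step model holds almost surely under* (2), (4) *and* (5).

For the rest of this section and the next we work in the step model. Let $U_n$ be independent uniform variables, and for each sign fix a function which converts $U_n$ into a letter with distribution $\nu^\pm$. We use these to generate the process (6), and also any block or walk begun at any time. Let $w_k^\sigma(n)$ be the block which rule $(k,\sigma)$ produces from $U_n,U_{n+1},\dots$. For quantities attached to a time $n$, the notation $f\prec f'$ means that $f=O(n^\eta f')$ for every $\eta>0$. Such constants, and the meaning of "large", may depend on the path.

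Let order $k$ be stable, and fix $\eta>0$ with $(k+2)\eta\le\frac14$. By the Borel–Cantelli lemma, almost surely

$$L(w_k^\pm(n))\le n^\eta\qquad\text{for all large }n.\tag{16}$$

Suppose that $n$ is large and

$$|x_n|\le n^{1/2}g_k(n).\tag{17}$$

Let $w'$ be a proper nonempty initial segment of $w_k^{\sigma(x_n)}(n)$, with leading charge $m_l$, $l<k$. By (8), (9) and (16),

$$x_n+D(w',n)=g_l(n)\,[m_l+O(n^{-1/2})].\tag{18}$$

As $m_l$ is a nonzero integer, this has the sign of $m_l$. The rule and the process thus draw each successive letter from the same distribution. Hence *under* (17) *the next letters of the process are those of $w_k^{\sigma(x_n)}(n)$.*

Accordingly, define the *$k$-chain from time $n$* by $\tau_0=n$, $\xi_0=x_n$ and

$$w_j=w_k^{\sigma(\xi_j)}(\tau_j),\qquad\tau_{j+1}=\tau_j+L(w_j),\qquad\xi_{j+1}=\xi_j+D(w_j,\tau_j).\tag{19}$$

For fixed $n$ the conditional law of $w_j$, given the past, is that of rule $(k,\sigma(\xi_j))$. We say that the process is *locked at order $k$* if, for some $n$, its letters from time $n$ on are those of this chain, and

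$$L(w_j)\prec1,\qquad u_j:=\xi_j/g_k(\tau_j)\prec1.\tag{20}$$

In that case $\xi_j=x_{\tau_j}$. We shall prove that, apart from a null set, the condition

$$|x_n|\le n^{1/4}g_k(n)\quad\text{for infinitely many }n\tag{21}$$

implies locking at order $k$, and that locking at order $k$ implies (21) with $k+1$ in place of $k$.

For the first implication, apply rule $(k,+)$ repeatedly from time $n$. This gives independent, identically distributed blocks $w_0',w_1',\dots$, the first $j$ of which have total length $t_j$. With $\kappa=v_k^+/2$, the variables $m(w_i')-\kappa L(w_i')$ have positive mean and all moments. The probability that the first $j$ of them sum to less than $-n^\eta$ is at most $C_pj^p(j+n^\eta)^{-2p}$, which is summable in $j$ and $n$ for large $p$. Thus almost surely, for all large $n$ and all $j$,

$$\sum_{i<j}m(w_i')\ge\kappa t_j-n^\eta.\tag{22}$$

Suppose that $-n^\rho g_k(n)\le x_n<0$, where $\eta\le\rho\le\frac14$ and $n$ is large. As long as $t_j\le n^{1/3}$, replacing each $D(w_i',n+t_i)$, $i<j$, by $m(w_i')g_k(n)$ causes a total error $O(t_j^2n^{(k+2)\eta-1})g_k(n)=o(g_k(n))$. Consequently

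$$x_n+\sum_{i<j}D(w_i',n+t_i)\ge(\kappa t_j-3n^\rho)\,g_k(n).$$

The left side first becomes nonnegative at some $t_j=O(n^\rho)$. At the earlier block ends it lies between $-3n^\rho g_k(n)$ and $0$. There (17) holds, so the process follows these blocks. At the time $n'=n+t_j$ the level is at most the displacement of the last block, whence $|x_{n'}|\le n'^{(k+2)\eta}g_k(n')$.

The case $x_n\ge0$ is the same with rule $(k,-)$. We may therefore start from a large $n$ in (21) with $\rho=\frac14$, and repeat the argument forever with $\rho=(k+2)\eta$. The process follows the $k$-chain, and $u_j=O(\tau_j^{(k+2)\eta})$. Starting from a later change of sign, we may take $\eta$ as small as we please. This gives (20).

For the second implication, suppose that the process is locked at order $k$. Put $\beta=\gamma+k$. For $\tau_j\le t<\tau_{j+1}$ let $s_t$ be the running values of the block $w_j$ begun at $u_j$, so that $s_t\prec1$. Summation by parts in (9) gives

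$$\xi_{j+1}=(u_j+m(w_j))\,g_k(\tau_{j+1})+\sum_{\tau_j\le t<\tau_{j+1}}s_tg_{k+1}(t).$$

By (8) it follows that

$$u_{j+1}=u_j+m(w_j)+r_j,\qquad r_j-\beta\sum_{\tau_j\le t<\tau_{j+1}}\frac{s_t}{t}\prec\tau_j^{-2},\qquad r_j\prec\tau_j^{-1}.\tag{23}$$

Let $Z_j=h\lfloor u_j/h\rfloor$, so that $\sigma(Z_j)=\sigma(u_j)$. Suppose that $Z_{j+1}=Z_j+m(w_j)$ for all large $j$. Then from some time $n$ the letters of the process are those of the walk (11), begun at time $n$ from some $z$, with sign $-$ at $0$. By (15), the series of Lemma 3 for this walk converges to $-x_n$. For fixed $n$ and $z$ the walk is independent of $x_n$, so this has probability $0$. There are only countably many pairs $(n,z)$.

Hence, for infinitely many $j$, a point of $h\mathbb Z$ lies in the closed interval between $u_j+m(w_j)$ and $u_{j+1}$. By (23) there are arbitrarily large times $n=\tau_j$ at which

$$|u_j-z|\le n^{-1+\eta}\quad\text{for some }z\in h\mathbb Z,\ |z|\le n^\eta.$$

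By (12) and the Borel–Cantelli lemma, for all large $n$ every walk begun at time $n$ from such a $z$ reaches $0$ within $n^{2\eta}$ letters. (If $z=0$ it is there already.) Over this period the $|r_j|$ total $O(n^{-1+3\eta})$. By induction over the blocks, the $u_j$ stay this close to the walk, have the same sign, and use the same blocks, until the walk reaches $0$. At that time $n'$ we have $x_{n'}=O(n^{-1+3\eta})g_k(n')$. Since $3\eta<\frac14$ for small $\eta$, (8) gives (21) with $k+1$ in place of $k$.

For $k=0$, (21) follows from (15). By induction we have proved

LEMMA 5. *In the step model, if orders $0,\dots,k$ are stable, the process is almost surely locked at order $k$.*

We turn to the average (3), on a path locked at order $k$. Let $S_t$ be the $(k+1)$-fold partial sums of $\varepsilon_{\tau_0},\varepsilon_{\tau_0+1},\dots$, with $S_t=0$ for $t<\tau_0$. These are the partial sums of the joined sequences $q_i$. By (23),

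$$S_t=s_t-u_0-\sum_{i<j}r_i=s_t-\beta\sum_{\tau_0\le i<t}\frac{s_i}{i}+O(1)\qquad(\tau_j\le t<\tau_{j+1}).\tag{24}$$

In particular $S_t\prec1$. Set

$$\Psi_n(t)=\frac{\sum_{i\le t}\psi(i/n)}{\sum_i\psi(i/n)},\qquad\Psi(y)=\frac{\int_0^y\psi}{\int_0^1\psi},\qquad\chi(y)=\Big(-\frac{d}{dy}\Big)^{k+1}\big[cy^{-\gamma}\Psi(y)\big].$$

Since $x_i=-\sum_{t\ge i}\varepsilon_tg(t)$, we obtain for large $n$, after $k+1$ summations by parts,

$$\bar x_n=-\sum_t\varepsilon_tg(t)\Psi_n(t)=-\sum_tS_t\,\Delta^{k+1}(g\Psi_n)(t).\tag{25}$$

There are no boundary terms, because $\Psi_n(t)=0$ for $t<bn$ and $S_tg(t)\to0$.

We have $\Delta^l\Psi_n(t)=(-n)^{-l}[\Psi^{(l)}(t/n)+O(1/n)]$, and $\Psi_n(t)=1$ for $t\ge n$. Leibniz's formula gives

$$\Delta^{k+1}(g\Psi_n)(t)=n^{-\beta-1}\chi(t/n)+O(t^{-\beta-2})\qquad(t\ge bn/2).$$

For smaller $t$ both the left side and $\chi(t/n)$ vanish. Thus

$$n^\beta\bar x_n+f(n)\prec\frac1n,\qquad\text{where}\quad f(y)=\frac1y\sum_tS_t\,\chi(t/y).\tag{26}$$

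As $\chi(y)=O(y^{-\beta-1})$ and $S_t\prec1$, we have $f(n)\prec1$. From Lemmas 4 and 5 we conclude

THEOREM 1. *If* (2), (4) *and* (5) *hold and orders $0,\dots,k$ are stable, then almost surely $\bar x_n-\theta=O(n^{-\gamma-k+\eta})$ for every $\eta>0$.*

At a symmetric jump this applies to every $k$, by Lemma 2. Moreover $L$ then has the same distribution under the two rules of order $k$, with mean $\ell_k<\infty$. The lengths in each $k$-chain are therefore independent and identically distributed, and $\tau_j/j\to\ell_k$ almost surely. On a path locked at order $k\ge1$ we have $x_t\prec g_k(t)$ at the times $\tau_j$, while (18) gives $|x_t|\ge\frac12g_{k-1}(t)$ at all other large times. This proves our main result.

THEOREM 2. *If* (2), (4) *and* (5) *hold and the jump is symmetric, then for every $\theta$ and $x_1$, almost surely,*

$$\lim_{n\to\infty}n^p(\bar x_n-\theta)=0\qquad\text{for every }p.$$

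*Furthermore, if $k\ge1$ and $\gamma+k-1<p<\gamma+k$, the set of $n$ for which $|x_n-\theta|\le n^{-p}$ almost surely has the positive density $1/\ell_k$.*

**5. The exact exponent.** Suppose that orders $0,\dots,k$ are stable but that $v=v_{k+1}^->0$. We shall show that the exponent in Theorem 1 cannot be increased. The first task is to prove that the running values $s_t$ have a positive lower average.

For $z\in h\mathbb Z$, $z\ne0$, let $\Gamma(z)$ be the expected sum of $R(Z_j,w_j)-vL(w_j)$ along the walk of order $k$ from $z$ until it reaches $0$. Put $\Gamma(0)=0$. By (12), $|\Gamma(z)|\le C|z|^{k+2}$. Consider

$$E_k^\sigma[R(z,w)-vL(w)+\Gamma(z+m(w))]-\Gamma(z).\tag{27}$$

For $z\ne0$ and $\sigma=\sigma(z)$ this vanishes. For $z=0$ it equals $(v_{k+1}^\sigma-v)E_{k+1}^\sigma L$, which by (13) is nonnegative for both signs. Extend $\Gamma$ linearly between lattice points. Since $R$ is affine in $z$ and $m(w)\in h\mathbb Z$, the expression (27) is also affine between lattice points. It is therefore nonnegative for every real $z$, with $\sigma=\sigma(z)$.

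Along the $k$-chain from a fixed time, the variables

$$X_j=R(u_j,w_j)-vL(w_j)+\Gamma(u_j+m(w_j))-\Gamma(u_j)$$

thus have nonnegative conditional means. Their conditional variances are at most $C(1+|u_j|)^{2k+4}$. On the event (20) we have $\tau_j=O(j^2)$, so these variances, divided by $j^2$, have a finite sum. The martingale strong law gives $\liminf N^{-1}\sum_{j<N}X_j\ge0$ almost surely on that event.

The terms in $\Gamma$ contribute to this sum

$$\Gamma(u_N)-\Gamma(u_0)+\sum_{j<N}[\Gamma(u_{j+1}-r_j)-\Gamma(u_{j+1})]\prec1,$$

by (23) and the polynomial growth of the slopes of $\Gamma$. Hence on almost every locked path

$$\liminf_{n\to\infty}\frac1n\sum_{\tau_0\le t<n}s_t\ge v>0.\tag{28}$$

For $0<\rho<\beta/2$ put $\hat s(\rho)=\sum s_tt^{-1-\rho}$ and $\hat S(\rho)=\sum S_tt^{-1-\rho}$. Partial summation in (28) gives $\liminf\rho\hat s(\rho)\ge v$ as $\rho\to0$. From (24),

$$\hat S(\rho)=(1-\beta/\rho)\,\hat s(\rho)+O(1/\rho),$$

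so that $\liminf\rho^2|\hat S(\rho)|>0$. On the other hand, by Fubini's theorem,

$$\int_1^\infty y^{-1-\rho}f(y)\,dy=\sum_tS_tt^{-1-\rho}\int_0^ty^\rho\chi(y)\,dy=\hat S(\rho)\int_0^\infty y^\rho\chi(y)\,dy+O(1).\tag{29}$$

Integration by parts shows that the last integral equals

$$c\,\rho(\rho-1)\cdots(\rho-k)\int_0^\infty y^{\rho-\beta-1}\Psi(y)\,dy,$$

which is asymptotic to a nonzero multiple of $\rho$. Thus (29) is not $o(1/\rho)$, and $f(y)$ cannot tend to $0$. Differentiating the series for $f$ gives $f'(y)\prec1/y$, so $f(n)$ does not tend to $0$ along the integers either. By (26), neither does $n^\beta\bar x_n$.

If instead $v_{k+1}^+<0$, we take $v=v_{k+1}^+$. Then (27) is nonpositive, the upper average of the $s_t$ is at most $v<0$, and the argument ends in the same way. With Lemma 4 this proves

THEOREM 3. *Let* (2), (4) *and* (5) *hold, let orders $0,\dots,k$ be stable, and suppose that $v_{k+1}^->0$ or $v_{k+1}^+<0$. Then almost surely*

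$$\limsup_{n\to\infty}n^{\gamma+k}|\bar x_n-\theta|>0.$$

Define the *exponent* of $\bar x_n$ as $-\limsup(\log|\bar x_n-\theta|/\log n)$. Under the hypotheses of Theorem 3 it is almost surely equal to $\gamma+k$, in view of Theorem 1.

**6. Estimation of a median from binary responses.** Let $F$ be a distribution function with an atom at its median,

$$0<F(\theta-)<\tfrac12<F(\theta)<1.\tag{30}$$

Suppose that, as $u\downarrow0$,

$$F(\theta+u)-F(\theta)+F(\theta-)-F(\theta-u)=O(u^\lambda),\qquad\lambda\gamma>\tfrac12.\tag{31}$$

This holds for every $\gamma$ if the atom is isolated, and for $\gamma>\frac12$ if the rest of the distribution has a bounded density near $\theta$. Let $y_n=1$ with probability $F(x_n)$ and $y_n=0$ otherwise, and take $\alpha=\frac12$. Then (2), (4) and (5) hold with $\mathcal A=\{-1,1\}$. The means of $\nu^+$ and $\nu^-$ are $\delta_+$ and $-\delta_-$, where

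$$\delta_+=1-2F(\theta-),\qquad\delta_-=2F(\theta)-1.$$

The walk of order $0$ is a birth and death chain. With sign $+$ at $0$, its stationary distribution is geometric on each of the sets $z\ge1$ and $z\le0$. Their masses are in the ratio $\delta_-^{-1}:\delta_+^{-1}$, and the conditional means are $\frac12(1+\delta_-^{-1})$ and $\frac12(1-\delta_+^{-1})$. The stationary mean is $v_1^+$, so that by (13)

$$v_1^\pm=\tfrac12\big(\pm1+\delta_-^{-1}-\delta_+^{-1}\big).\tag{32}$$

We show finally that the hypotheses of Theorem 3 can be met for every $k$. Let $(\delta_+,\delta_-)$ move along the segment from $(\frac12,\frac12)$ to $(\frac12,\frac14)$, with parameter $\omega\in[0,1]$. At $\omega=1$ they are met for $k=0$, by (32). Put $\omega_0=1$, and for $k\ge1$ let $\omega_k$ be the first parameter at which one of the orders $1,\dots,k$ fails to be stable. Lemmas 1 and 2 give $\omega_k>0$, and (32) gives $\omega_1<\omega_0$.

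Assume that $\omega_k<\omega_{k-1}$. By continuity one of $v_k^\pm$ vanishes at $\omega_k$, and by (13) the other does not. Say $v_k^-$ vanishes, the other case being its mirror image. For $\omega<\omega_k$ let $Z$ have the stationary distribution of the walk of order $k$, with sign $-$ at $0$. It has all moments, by Lemma 1. The mean increment of $Z$ is zero, so

$$\Pr[Z<0]\,E_k^+m=\Pr[Z\ge0]\,|E_k^-m|.$$

As $\omega\uparrow\omega_k$, therefore, $\Pr[Z<0]\to0$. From any fixed state the negative half-line is reached in a fixed number of steps with probability bounded below. Hence the stationary probability of every state tends to $0$, and $E\max(Z,0)\to\infty$.

The mean increment of $\min(Z,0)^2$ from the state $z$ is at most $C-2|\min(z,0)|E_k^+m$. By stationarity, $E|\min(Z,0)|$ stays bounded. The limiting average of the running values is thus

$$v_{k+1}^-=\frac{E\big[Z\,E_k^{\sigma(Z)}L\big]+O(1)}{E\big[E_k^{\sigma(Z)}L\big]}\longrightarrow+\infty.$$

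So the hypotheses of Theorem 3 hold just below $\omega_k$, and $\omega_{k+1}<\omega_k$, which completes the induction. By Lemma 1 these hypotheses define an open set of pairs. Collecting the results, we have

THEOREM 4. *Let $F$ satisfy* (30) *and* (31). *Almost surely the exponent of $\bar x_n$ is*

(i) *infinite, if $F(\theta-)+F(\theta)=1$;*

(ii) *at least $\gamma+1$, if $|\delta_+^{-1}-\delta_-^{-1}|<1$;*

(iii) *exactly $\gamma$, if $|\delta_+^{-1}-\delta_-^{-1}|>1$.*

*For each integer $k\ge0$ it is at least $\gamma+k$ when $(\delta_+,\delta_-)$ lies in a certain neighborhood of the diagonal of $(0,1)^2$, and exactly $\gamma+k$ when $(\delta_+,\delta_-)$ lies in a certain nonempty open set.*

For example, let $F$ give equal mass to three unknown points, and let $a_n=1/n$. However close $x_n$ comes to the middle point, each step goes in the wrong direction with probability $\frac13$. Here $\ell_1=1+\delta_+^{-1}=4$, so for any $1<p<2$ one quarter of the levels satisfy $|x_n-\theta|\le n^{-p}$, and the average (3) converges faster than every power of $n$. Conclusion (i) also holds when a fixed number of responses is averaged at each level, since the limiting binomial distributions are again mirror images.

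All these results concern almost sure behavior as $n\to\infty$. We have not estimated the time needed to lock at order $k$, and we assert no corresponding rates in mean square. We have not determined the exponent when one of $v_{k+1}^\pm$ is exactly zero, nor whether an asymmetric jump can have all its orders stable.
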